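\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ca}{\mathcal A}
\newcommand{\cg}{\mathcal G}
\newcommand{\cm}{\mathcal M}
\newcommand{\cp}{\mathcal P}
\newcommand{\ct}{\mathcal T}
\newcommand{\fl}{\mathfrak L}
\newcommand{\lr}{\le_{\mathrm{lr}}}

\title{\textsc{Signal Control under General Priors:\\ A Dynamic Lehmann Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer tests a one-sided hypothesis sequentially and may change the experiment after every observation. We prove that this freedom has no value, \emph{for any prior}, once one experiment has monotone likelihood ratios and is the most informative for each pair of parameter values. The competing experiments need not be monotone, nor garblings of it. This follows from a general theorem: Lehmann's comparison of experiments, classically a one-period result, holds in all multi-period problems with affiliated states and supermodular payoffs. The proof identifies exactly the value functions for which the comparison is valid, and shows that dynamic programming preserves them. For a Wiener process with an arbitrary controlled drift and an arbitrary positive running cost, it follows that a constant control with a monotone signal is optimal for all priors if and only if it is optimal for all two-point priors. This principle fails for the quadratic classification loss, and it holds for all losses only when the control merely rescales a single signal.
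\end{abstract}

\section{Introduction}

Suppose that a real parameter $\theta$ with a known prior is observed through
\begin{equation}\label{eq:X}
X(t)=\int_0^t\mu(\theta,u(s))\,ds+W(t),\qquad 0\le t<\infty ,
\end{equation}
where $W(\cdot)$ is a Brownian motion. The observer steers $u(\cdot)$, stops at a time $\tau$ and announces a decision $d$. With a loss $\fl$ and a running cost $\zeta>0$ of time and control, the aim is to minimize
\begin{equation}\label{eq:cost}
\ex\Big[\fl(\theta,d)+\int_0^\tau\zeta(u(s))\,ds\Big].
\end{equation}
Campbell, Gaitsgori and Groenewald \cite{CGG} solved this problem for $\theta\in\{0,1\}$, $\mu(\theta,u)=\theta u$ and a wide class of losses. Any minimizer of $\zeta(u)/u^2$, held constant, is an optimal control. Ekstr\"om and Karatzas \cite{EK} had found the same control for general priors and the quadratic estimation loss. The first question left open in \cite{CGG} is how far this phenomenon reaches, and how generality of the prior limits generality of the cost.

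In both papers the control only sets the speed of one fixed experiment. For a general response $\mu$, such as a saturating or a periodic one, different controls reveal different features of $\theta$. Typically none can be simulated from another, and one expects the best control to move with the posterior. Only for a prior on two points $\theta,\theta'$ does the answer remain simple, namely to maximize
\begin{equation}\label{eq:ratio}
|\mu(\theta',u)-\mu(\theta,u)|^2/\zeta(u).
\end{equation}

We show that two-point priors decide the matter. If $\mu(\cdot,u^*)$ is monotone and $u^*$ maximizes \eqref{eq:ratio} for each pair, then the constant control $u^*$ is optimal in every one-sided testing problem, under every prior (Theorem \ref{th:wiener}). The restriction on the loss cannot be dropped. The statement is false for the quadratic classification loss of \cite{CGG}, and it holds for all losses only in the multiplicative model (Propositions \ref{prop:all} and \ref{prop:soft}).

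The reason is not specific to Brownian motion. Lehmann \cite{Leh} showed that, for experiments with monotone likelihood ratios, comparisons on pairs of states suffice in one-period monotone decision problems. Our main result, Theorem \ref{th:main}, is a dynamic version of his theorem. Observations and actions alternate, past actions may constrain future ones, the hidden state may move, and the competing experiments are arbitrary and chosen adaptively. The obstacle is that the functions respecting Lehmann's order are not closed under maxima, whereas every step of dynamic programming takes a maximum. We characterize these functions by a four-point inequality, and prove that it survives the particular maxima that occur in supermodular problems.

After a review of the literature, Section \ref{sec:model} sets up the discrete and continuous models. Section \ref{sec:prelim} studies the four-point inequality, and Section \ref{sec:main} states and proves the main theorems. Section \ref{sec:disc} gives applications and counterexamples.

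\subsection{Related work}

The sequential design of experiments goes back to Chernoff \cite{Che}. Naghshvar and Javidi \cite{NJ} measure the gain from adaptive design as errors become expensive. The classical reason for there to be no gain is Blackwell dominance \cite{Bla}, under which one experiment can simulate all the others. Dynamic forms of that order are studied in \cite{Gre,RV,WW}. Li and Liu \cite{LL} recently showed that pairwise Kullback--Leibler divergences generically rank experiments under sequential sampling, when the cost is small enough or the budget large enough. Our comparison concerns fewer decision problems, but holds at every cost and horizon.

Lehmann's order is Blackwell's order on pairs of states; see Jewitt \cite{Jew}. His theorem has been extended to wider classes of payoffs by Quah and Strulovici \cite{QS}, to vector signals by Di Tillio, Ottaviani and S{\o}rensen \cite{DOS}, and to vector actions by Kim \cite{Kim}. In these works all the data precede the decision. Cheng and Kim \cite{CK} give local criteria for a functional of monotone experiments to respect Lehmann's order. Proposition \ref{prop:class} is a derivative-free counterpart in which the worse experiment need not be monotone.

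Closest to our aim is the work of Krishnamurthy. In \cite{Kri20} he uses a Lehmann-type condition to compare sensors in control problems with two hidden states. With more states, he compares conditional means for a fixed parameter under an additional hypothesis, and for one step of a filter. The earlier preprint \cite{Kri18} states a control result for many states with no condition on the rewards. Some condition is needed, since a comparison valid for all rewards is Blackwell's.

Two of our tools are borrowed. The propagation of complementarity in Proposition \ref{prop:dp} follows Topkis \cite{Top} and Lovejoy \cite{Lov}. The proof of Proposition \ref{prop:class} adapts the duality argument for rearrangement inequalities and Monge arrays \cite{Lor,BBPP}.

\section{Model}\label{sec:model}

\subsection{Comparison of experiments}

An \emph{experiment} $F$ on a Borel set $I\subseteq\R$ is a jointly measurable family of probability densities $f(i,\cdot)$, $i\in I$, with respect to a $\sigma$-finite measure written $dy$. It is \emph{monotone} if its signals are real and
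\[
f(i,y)f(i',y')\ge f(i,y')f(i',y)\qquad\text{for } i<i',\ y<y'.
\]
An experiment $E$ with densities $e$ \emph{dominates} $F$, written $E\succeq F$, if
\begin{equation}\label{eq:dom}
\int\big(f(i',y)-\kappa f(i,y)\big)^+dy\le\int\big(e(i',y)-\kappa e(i,y)\big)^+dy\qquad\text{for all } i<i',\ \kappa>0 .
\end{equation}
By the Neyman--Pearson lemma, the largest power of a test of $i$ against $i'$ at level $\alpha\in(0,1)$ is
\begin{equation}\label{eq:NP}
\beta^E_{ii'}(\alpha)=\min_{0\le\kappa\le1/\alpha}\Big\{\kappa\alpha+\int\big(e(i',y)-\kappa e(i,y)\big)^+dy\Big\}.
\end{equation}
Thus $E\succeq F$ says that $E$ is at least as powerful as $F$ for each pair of simple hypotheses. With three or more states, this does not make $F$ a garbling of $E$.

\subsection{Dynamic decision problems}

A hidden state $\theta\in S\subseteq\R^D$ has prior $\pi$. The observer takes real actions $a_0,\dots,a_T$, subject to $a=(a_0,\dots,a_T)\in\ca$, and receives the payoff $\Phi(\theta,a)$. We write $\vee,\wedge$ for coordinatewise maxima and minima, and assume the following.

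\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item Either (a) $S$ is a finite sublattice of $\R^D$, and $\pi$ is strictly positive and \emph{affiliated}, that is, $\pi(\theta\vee\theta')\pi(\theta\wedge\theta')\ge\pi(\theta)\pi(\theta')$; or (b) $D=1$, $S$ is a Borel set, and $\pi$ is arbitrary.
\item $\ca$ is a finite sublattice of $\R^{T+1}$. The payoff is $\pi$-integrable and \emph{supermodular}:
\[
\Phi(\theta,a)+\Phi(\theta',a')\le\Phi(\theta\vee\theta',a\vee a')+\Phi(\theta\wedge\theta',a\wedge a').
\]
\end{enumerate}

Let $I_k$ be the set of values of $\theta_k$. At each date $n=1,\dots,T$, before choosing $a_n$, the observer learns about a prescribed coordinate $\theta_{k(n)}$. He selects an experiment on $I_{k(n)}$ from a menu and sees its outcome. All choices may depend on the past and on independent randomization.

We use only the following weak description of a strategy. Let $S$ be finite. There are a reference probability $\mathbb Q$, a filtration $(\cg_n)$, adapted actions, and adapted vectors $Z_n\ge0$ indexed by $I_{k(n)}$, with $\ex_{\mathbb Q}[Z_n(i)\mid\cg_{n-1}]=1$. The expected payoff is
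\begin{equation}\label{eq:weak}
\ex_{\mathbb Q}\sum_{\theta\in S}x_T(\theta)\Phi(\theta,a),\qquad\text{where }\ x_n(\theta):=\pi(\theta)\prod_{j=1}^nZ_j(\theta_{k(j)}).
\end{equation}
The \emph{experiment $F_n$ used at date $n$} has densities $f(i,z)=z(i)$ with respect to the conditional law of $Z_n$ given $\cg_{n-1}$. To put a menu strategy in this form, draw each signal under $\mathbb Q$ from the average of its possible laws, and let $Z_n$ be its vector of likelihood ratios.

Fix monotone experiments $E_1,\dots,E_T$, and let $U^E(\pi)$ be the supremum of the expected payoff over nonrandomized strategies that use $E_n$ at date $n$. A strategy is \emph{dominated} if $E_n\succeq F_n$ a.s.\ for each $n$. For infinite $S$, we require this on every finite subset of $S$, and we require that the payoff $\ex_\theta\Phi(\theta,a)$ be Borel in $\theta$.

\subsection{The Wiener problem}

Let $\theta$ range over a Borel set $\Theta\subseteq\R$, let $\mathcal U$ be a measurable space, and let $\mu:\Theta\times\mathcal U\to\R^\ell$ and $\zeta:\mathcal U\to(0,\infty)$ be measurable. In the notation of \cite{CGG}, $\zeta=\varphi+c$.

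A \emph{procedure} consists of a right-continuous filtration $(\mathcal F(t))$, a probability kernel $(\pr_\theta)$, an adapted process $X(\cdot)$, a progressively measurable control with $A(t):=\int_0^t\zeta(u(s))\,ds<\infty$ for all $t$, a finite stopping time $\tau$, and an $\mathcal F(\tau)$-measurable decision $d$. Under $\pr_\theta$, equation \eqref{eq:X} holds with an $\ell$-dimensional Brownian motion $W^\theta$ of this filtration. We also require that $X(\cdot)$ be the only source of information. That is, with $h(s)=\mu(\theta',u(s))-\mu(\theta,u(s))$,
\begin{equation}\label{eq:girs}
\frac{d\pr_{\theta'}}{d\pr_\theta}\Big|_{\mathcal F(\sigma)}=\exp\Big(\int_0^\sigma h\cdot dW^\theta-\frac12\int_0^\sigma|h|^2ds\Big)
\end{equation}
whenever the stopping time $\sigma$ and $\int_0^\sigma|h|^2ds$ are bounded. In the strong formulation this is Girsanov's formula.

Let $V(\pi)$ be the infimum of \eqref{eq:cost} over all procedures. A constant control is \emph{optimal} if the infimum over procedures using it equals $V(\pi)$. Losses are nonnegative and $\pi$-integrable. A loss is \emph{one-sided} if $d\in\{0,1\}$ and $\fl(\theta,0)-\fl(\theta,1)$ is nondecreasing in $\theta$. The $0$--$1$ loss and the linear regret for testing $\theta\le\theta_0$ against $\theta>\theta_0$ are examples.

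\section{Preliminary Analysis}\label{sec:prelim}

Throughout this section, (A1)(a) holds. Let $\cp$ be the set of strictly positive affiliated functions on $S$, which we regard as unnormalized posteriors. It is stable under multiplication by a positive function of a single coordinate. For $x,x'\in\cp$, write $x\lr x'$ if $x'/x$ is nondecreasing. The FKG inequality \cite{FKG} states that nondecreasing functions are positively correlated under an affiliated law. Hence, for probability vectors in $\cp$,
\begin{equation}\label{eq:fkg}
x\lr x'\quad\Longrightarrow\quad\sum_\theta x(\theta)h(\theta)\le\sum_\theta x'(\theta)h(\theta)\quad\text{for all nondecreasing }h .
\end{equation}

Let $\mathcal H$ be the class of continuous, convex functions on $[0,\infty)^S$ that are positively homogeneous of degree one. An experiment $F$ on $I_k$ acts on $\mathcal H$ by
\[
(\ct_FU)(x):=\int U\big(x\,f(\cdot,y)\big)\,dy .
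\]
Here and below, products are pointwise, and functions on $I_k$ are viewed as functions on $S$.

Our central object is the class $\cm$ of all $U\in\mathcal H$ that satisfy
\begin{equation}\label{eq:M}
U(x)+U\big(x(1+p+q)\big)\le U\big(x(1+p)\big)+U\big(x(1+q)\big)
\end{equation}
whenever $x\in\cp$, and $p,q\ge0$ are functions of the same coordinate, with $p$ nonincreasing and $q$ nondecreasing. In words, it is better to keep a low population $xp$ and a high population $xq$ apart than to pool them. Linear functions belong to $\cm$. Moreover,
\begin{equation}\label{eq:TM}
\ct_F\,\cm\subseteq\cm\qquad\text{for every experiment }F,
\end{equation}
as one sees by applying \eqref{eq:M} at $x(f(\cdot,y)+\varepsilon)$, letting $\varepsilon\downarrow0$, and integrating.

The class $\cm$ is exactly the range of validity of Lehmann's comparison.

\begin{Prop}\label{prop:class}
A function $U\in\mathcal H$ belongs to $\cm$ if and only if $\ct_FU\le\ct_EU$ on $\cp$ for every $k$ and all experiments $E,F$ on $I_k$ such that $E$ is monotone and $E\succeq F$.
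\end{Prop}

\begin{proof}
Suppose that the comparison holds. Given $p,q$, put $s=2+p+q$. Let $E$ have two signals with likelihoods $(1+p)/s$ and $(1+q)/s$, and let $F$ have two signals with likelihoods $1/s$ and $(1+p+q)/s$. Then $E$ is monotone. On any pair of states, we can write $1=\alpha(1+p)+\beta(1+q)$ with $\alpha,\beta\ge0$, and necessarily $\alpha+\beta\le1$. So $F$ is a garbling of $E$ on that pair, and $E\succeq F$. The inequality $\ct_FU(xs)\le\ct_EU(xs)$ is \eqref{eq:M}.

Conversely, let $U\in\cm$ and $x\in\cp$. By Lemma \ref{lem:approx}, we may assume that $E$ and $F$ have finitely many signals and strictly positive densities. Identify $I_k$ with $\{1,\dots,N\}$, where we may take $N\ge2$. For $z\in(0,\infty)^N$, put
\[
\psi(z):=U(xz),\qquad r_i(z):=z_{i+1}/z_i,\quad 1\le i<N .
\]
We shall bound $\psi$ by a sum of two-state convex functions, with equality at the likelihood vectors of $E$.

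\smallskip\noindent\underline{Step 1: the bound.}
Let $\Lambda_i$ be the finite set of values of $r_i$ at the vectors $e(\cdot,y)$ and $f(\cdot,y)$, and let $\Lambda=\prod_i\Lambda_i$. Call $z$ a \emph{grid vector} if $r(z)\in\Lambda$. Since $E$ is monotone, the points $r(e(\cdot,y))$ are totally ordered. Extend them to a maximal chain
\[
\min\Lambda=\gamma^0<\gamma^1<\dots<\gamma^J=\max\Lambda ,
\]
in which each step raises one coordinate to its next value. There are functions $w_i:\Lambda_i\to\R$ such that the homogeneous function
\[
R(z):=\sum_{i=1}^{N-1}z_i\,w_i(r_i(z))-\psi(z)
\]
vanishes whenever $r(z)$ lies on the chain. Indeed, this can be arranged at $\gamma^0$, and each further step brings one new equation and one new value of some $w_i$.

\smallskip\noindent\underline{Step 2: an exchange inequality.}
Fix $i<j$. Multiply the entries $1,\dots,i$ of $z$ by $\alpha>0$, and the entries $j+1,\dots,N$ by $\beta>0$. By \eqref{eq:M}, with $p$ and $q$ multiples of the indicators of these blocks, $\psi$ is submodular in $(\alpha,\beta)$. No two adjacent entries belong one to each block, so no term of the sum in $R$ depends on both $\alpha$ and $\beta$. Hence $R$ is supermodular in $(\alpha,\beta)$ on grid vectors.

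\smallskip\noindent\underline{Step 3: $R\ge0$ on grid vectors.}
We show by induction on $n$ that $R(z)\ge0$ when $r(z)\le\gamma^n$. This is clear for $n=0$. Suppose that the step from $\gamma^n$ to $\gamma^{n+1}$ multiplies coordinate $i$ by $\lambda>1$. Write $z^+$ for $z$ with its entries beyond $i$ multiplied by $\lambda$. The new grid vectors are the $z^+$ with $r(z)\le\gamma^n$ and $r_i(z)=\gamma^n_i$. Since $z^+/\lambda$ is $z$ with its first $i$ entries divided by $\lambda$, Step 2 gives two facts.
\begin{enumerate}[label=(\roman*)]
\item $R(z^+/\lambda)-R(z)$ does not decrease when a ratio $r_j$ with $j>i$ is lowered by shrinking the entries beyond $j$.
\item $R(z^+)-R(z)$ does not decrease when a ratio $r_j$ with $j<i$ is lowered by enlarging the first $j$ entries.
\end{enumerate}
Start from a vector with ratios $\gamma^n$, where both differences vanish. Lower the ratios $r_j$, $j>i$, to those of $z$, and call the result $\tilde z$. By (i), homogeneity and the induction hypothesis $R(\tilde z)\ge0$,
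\[
R(\tilde z^+)\ge\lambda R(\tilde z)\ge R(\tilde z).
\]
Now lower the ratios $r_j$, $j<i$, which brings us to a multiple of $z$. By (ii), $R(z^+)\ge R(z)\ge0$.

\smallskip\noindent\underline{Step 4: conclusion.}
Let $\rho$ be a non-extreme point of $\Lambda_i$, and choose $z$ with $r(z)$ on the chain and $r_i(z)=\rho$. Let $z^\beta$ be $z$ with its entries beyond $i$ multiplied by $\beta$. For $\beta\rho\in\Lambda_i$,
\[
z_i\,w_i(\beta\rho)=\psi(z^\beta)+R(z^\beta)+(\text{an affine function of }\beta).
\]
The first term is convex in $\beta$. The second is nonnegative and vanishes at $\beta=1$. Thus $w_i(\rho)$ lies on or below the chord through the two neighbouring points. So $w_i$ is the restriction of an affine function plus a nonnegative combination of functions $(\,\cdot-\kappa)^+$ with $\kappa>0$. Step 3, \eqref{eq:dom} and Step 1 now give
\[
\ct_FU(x)\le\sum_{i,y}f(i,y)\,w_i\Big(\frac{f(i+1,y)}{f(i,y)}\Big)\le\sum_{i,y}e(i,y)\,w_i\Big(\frac{e(i+1,y)}{e(i,y)}\Big)=\ct_EU(x).\qedhere
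\]
\end{proof}

In general $\cm$ is not closed under maxima, for it would then contain the value of every decision problem. The next lemma gives the closure property that we need.

\begin{Lem}\label{lem:max}
Let $G_1,G_2\in\cm$ and $\Delta=G_2-G_1$. If $\Delta(x)\le\Delta(x')$ for all probability vectors $x\lr x'$ in $\cp$, then $G:=\max(G_1,G_2)$ belongs to $\cm$.
\end{Lem}

\begin{proof}
Fix $x,p,q$, and regard all functions as functions of $(s,t)\in[0,1]^2$ through $z(s,t)=x(1+sp+tq)$. The function $p/(1+sp+tq)$ is nonincreasing in the state, and $q/(1+sp+tq)$ is nondecreasing. Therefore, by \eqref{eq:M}, each $G_j$ is submodular on $[0,1]^2$. Also, $z(s,t)$ decreases in $s$ and increases in $t$ for the order $\lr$. We must prove
\begin{equation}\label{eq:four}
G(0,0)+G(1,1)\le G(1,0)+G(0,1).
\end{equation}
This is immediate if the same $G_j$ attains the maximum at $(0,0)$ and at $(1,1)$. Otherwise $\Delta$ is negative at one of these corners, and hence at $(1,0)$.

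If $\Delta(0,0)>0>\Delta(1,1)$, choose $s$ with $\Delta(s,0)=0$. Then $\Delta(s,1)\ge0$, and \eqref{eq:four} follows by adding
\[
G_2(0,0)+G_2(s,1)\le G_2(s,0)+G_2(0,1),\qquad G_1(s,0)+G_1(1,1)\le G_1(1,0)+G_1(s,1).
\]
If $\Delta(0,0)<0<\Delta(1,1)$, choose $t$ with $\Delta(1,t)=0$. Then $\Delta(0,t)\ge0$, and we add
\[
G_1(0,0)+G_1(1,t)\le G_1(1,0)+G_1(0,t),\qquad G_2(0,t)+G_2(1,1)\le G_2(1,t)+G_2(0,1).\qedhere
\]
\end{proof}

Let $\ca_n$ be the projection of $\ca$ on the coordinates $0,\dots,n$. It is a sublattice, and $\ca_{-1}$ consists of the empty history. The Bellman recursion for $E_1,\dots,E_T$ starts from $H_T(x,a):=\sum_\theta x(\theta)\Phi(\theta,a)$ and reads, for $b\in\ca_{n-1}$,
\begin{equation}\label{eq:bell}
U_n(x,b):=\max_{\alpha:\,(b,\alpha)\in\ca_n}H_n(x,(b,\alpha)),\qquad H_{n-1}(\cdot,b):=\ct_{E_n}U_n(\cdot,b).
\end{equation}
Backward induction gives $U_0(\pi)=U^E(\pi)$.

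\begin{Prop}\label{prop:dp}
Under \textup{(A1)(a)} and \textup{(A2)}, every function $U_n(\cdot,b)$ belongs to $\cm$.
\end{Prop}

\begin{proof}
Call a family $G(\cdot,a)$ indexed by a lattice \emph{complementary} if
\begin{equation}\label{eq:comp}
G(x',a)+G(x,b)\le G(x',a\vee b)+G(x,a\wedge b)
\end{equation}
for all $a,b$ and all probability vectors $x\lr x'$ in $\cp$. We first show that all $H_n$ and $U_n$ are complementary.

By (A2), $\Phi(\theta,a\vee b)-\Phi(\theta,a)$ is nondecreasing in $\theta$ and at least $\Phi(\theta,b)-\Phi(\theta,a\wedge b)$. So $H_T$ is complementary by \eqref{eq:fkg}. If $H_n$ is complementary, then so is $U_n$, because the join and meet of maximizers for the two terms on the left of \eqref{eq:comp} are feasible for the two terms on the right.

To pass from $U_n$ to $H_{n-1}$, we may assume by Lemma \ref{lem:approx} that $E_n$ has finitely many signals and positive densities. For a probability vector $x$ we then have $H_{n-1}(x,b)=\ex\,U_n(x^Y,b)$, where $Y$ is the signal under the prior $x$, and $x^Y\in\cp$ is the posterior. Upper tail probabilities of a monotone experiment are nondecreasing in the state. By \eqref{eq:fkg}, the signals under $x\lr x'$ can thus be coupled so that $Y\le Y'$. Then $x^Y\lr(x')^{Y'}$, and we take expectations in \eqref{eq:comp}.

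Now suppose that all $H_n(\cdot,a)$ belong to $\cm$, as they do for $n=T$. Fix $b$, list the feasible next actions as $\alpha_1<\dots<\alpha_L$, and put $G_j=H_n(\cdot,(b,\alpha_j))$. By \eqref{eq:comp}, each $G_j-G_i$ with $i<j$ is $\lr$-nondecreasing on probability vectors in $\cp$. So is $G_j-\max_{i<j}G_i=\min_{i<j}(G_j-G_i)$. Repeated use of Lemma \ref{lem:max} gives $U_n(\cdot,b)\in\cm$, and then $H_{n-1}(\cdot,b)\in\cm$ by \eqref{eq:TM}.
\end{proof}

\section{Main Results}\label{sec:main}

We state the general theorem and its two consequences for sequential testing, and then prove them in turn.

\begin{Th}[Dynamic Lehmann theorem]\label{th:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $E_1,\dots,E_T$ be monotone.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Every dominated strategy has expected payoff at most $U^E(\pi)$. In particular, if for each $n$ the menu contains $E_n$ and $E_n$ dominates all its members, then it is optimal to use $E_n$ regardless of the history.
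\item Under \textup{(A1)(a)}, suppose instead that the experiments $F_n$ are monotone, satisfy $F_n\succeq E_n$, and are selected by any adapted rule. By choosing maximizers in \eqref{eq:bell}, the observer obtains at least $U^E(\pi)$.
\end{enumerate}
\end{Th}

\begin{remark}
Domination is necessary in (1), since \eqref{eq:dom} is the conclusion for $T=1$, two states and two actions. Part (2) solves a game in which an adversary, who shares the observer's information, picks the experiments. If each of the adversary's menus consists of monotone experiments and has a least element $E_n$, the value is $U^E(\pi)$, and the adversary needs no feedback.
\end{remark}

\begin{Cor}[Wald's problem]\label{cor:wald}
Let $\theta$ be real with an arbitrary prior, let $\fl$ be one-sided, and let $C\ge0$ be nondecreasing. Suppose that a monotone experiment $E$ dominates every experiment in a menu. Then no sequential test that samples adaptively from the menu has risk $\ex[\fl(\theta,d)+C(\tau)]$ below the Bayes risk for independent observations from $E$. This holds with or without a deadline.
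\end{Cor}

For a nondecreasing $m:\Theta\to\R$, let $V_m(\pi)$ be the Bayes risk of the uncontrolled problem with observations $m(\theta)t+B(t)$, where $B(\cdot)$ is a scalar Brownian motion, and with unit cost per unit time. Consider the condition
\begin{equation}\label{eq:C}
|\mu(\theta',u)-\mu(\theta,u)|^2\le\zeta(u)\,\big(m(\theta')-m(\theta)\big)^2\qquad\text{for all }\theta,\theta'\in\Theta,\ u\in\mathcal U .
\end{equation}

\begin{Th}[Signal control]\label{th:wiener}
If \eqref{eq:C} holds, then $V(\pi)\ge V_m(\pi)$ for every prior and every one-sided loss.

Next, suppose that $\mu(\theta,u^*)=\sqrt{\zeta(u^*)}\,m(\theta)\,\mathbf e$ for some $u^*\in\mathcal U$, a nondecreasing $m$ and a unit vector $\mathbf e$. Then the following are equivalent, and they imply $V=V_m$ for one-sided losses.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The constant control $u^*$ is optimal for every prior and every one-sided loss.
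\item It is optimal for testing any two equally likely states under the $0$--$1$ loss.
\item It maximizes \eqref{eq:ratio} for every pair of states; that is, \eqref{eq:C} holds.
\end{enumerate}
\end{Th}

\subsection{Proof of Theorem \ref{th:main}}

\noindent\underline{Case (A1)(a).}
Write $a^n=(a_0,\dots,a_n)$. The vector $x_{n-1}$ of \eqref{eq:weak} lies in the closure of $\cp$, to which the inequality of Proposition \ref{prop:class} extends by continuity. For a dominated strategy, Propositions \ref{prop:class} and \ref{prop:dp} therefore give
\begin{equation}\label{eq:verif}
\begin{split}
\ex_{\mathbb Q}\big[H_n(x_n,a^n)\mid\cg_{n-1}\big]&\le\big(\ct_{F_n}U_n(\cdot,a^{n-1})\big)(x_{n-1})\\
&\le\big(\ct_{E_n}U_n(\cdot,a^{n-1})\big)(x_{n-1})=H_{n-1}(x_{n-1},a^{n-1}).
\end{split}
\end{equation}
Hence the expected payoff is at most $\ex_{\mathbb Q}H_0(\pi,a_0)\le U_0(\pi)$, which proves (1). In the setting of (2), the first inequality in \eqref{eq:verif} is an equality, and the second is reversed by Proposition \ref{prop:class}. Also $H_0(\pi,a_0)=U_0(\pi)$. This proves (2).

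\smallskip\noindent\underline{Case (A1)(b).}
Let $\rho(\theta)=\ex_\theta\Phi(\theta,a)$ for a dominated strategy, and let $\pi_j$ be the empirical law of $j$ independent draws from $\pi$. Every law on a subset of $\R$ is affiliated, so the first case gives $\int\rho\,d\pi_j\le U^E(\pi_j)$. The left side converges a.s.\ to $\int\rho\,d\pi$. For the right side, put
\[
\Xi_a(\theta):=\Phi(\theta,a)\prod_{n=1}^Te_n(\theta,y_n)\in L^1(dy_1\cdots dy_T).
\]
Comparing the payoffs of any one decision rule under the two priors yields
\[
|U^E(\pi_j)-U^E(\pi)|\le\sum_{a\in\ca}\Big\|\int\Xi_a\,d\pi_j-\int\Xi_a\,d\pi\Big\|_{L^1}.
\]
The strong law of large numbers holds for i.i.d.\ elements of a separable Banach space with integrable norm \cite[Corollary 7.10]{LT}. Since $\|\Xi_a(\theta)\|_{L^1}=|\Phi(\theta,a)|$, this bound tends to zero a.s. \qed

\subsection{Proof of Corollary \ref{cor:wald}}

First let $\tau\le T$, and encode $(\tau,d)$ by $a_n=(2d-1)\mathbf 1_{\{\tau\le n\}}$. The resulting sequences form a chain, in which the pairs $(\tau,d)$ are ordered as
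\[
(0,0)<(1,0)<\dots<(T,0)<(T,1)<\dots<(1,1)<(0,1).
\]
Let $\Phi=-\fl(\theta,d)-C(\tau)$. Its increments along the chain do not depend on $\theta$, except for the middle one, which is $\fl(\theta,0)-\fl(\theta,1)$. All are nondecreasing in $\theta$, so (A2) holds. After $\tau$, we let the observer draw from $E$ and ignore the outcomes. Theorem \ref{th:main} now gives the claim, in fact for every dominated strategy.

For a general finite $\tau$, apply this to $(\tau\wedge T,\,d\,\mathbf 1_{\{\tau\le T\}})$. Truncation does not increase the sampling cost, and the expected loss converges as $T\to\infty$ by dominated convergence. \qed

\subsection{Proof of Theorem \ref{th:wiener}}

We need a standard Gaussian comparison. Let $\xi$ be the increment of a continuous local martingale between bounded stopping times $\sigma\le\sigma'$, and suppose that the increment $\langle\xi\rangle$ of its quadratic variation is at most $\delta$. Then, for finitely many constants $c_i$ and any convex $\psi$ of linear growth,
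\begin{equation}\label{eq:gauss}
\ex\big[\psi\big((e^{c_i\xi-c_i^2\langle\xi\rangle/2})_i\big)\mid\mathcal F(\sigma)\big]\le\ex\,\psi\big((e^{c_iB(\delta)-c_i^2\delta/2})_i\big).
\end{equation}
To see this, let $\xi'=\xi+(\delta-\langle\xi\rangle)^{1/2}\mathcal N$ with an independent standard normal $\mathcal N$. For every $c$, the conditional mean of $e^{c\xi'-c^2\delta/2}$ given $\mathcal F(\sigma')$ is $e^{c\xi-c^2\langle\xi\rangle/2}$, and given $\mathcal F(\sigma)$ it is $1$. So $\xi'$ has conditional law $N(0,\delta)$ given $\mathcal F(\sigma)$, and \eqref{eq:gauss} is Jensen's inequality.

\smallskip\noindent\underline{The lower bound.}
Fix a procedure, $\delta>0$ and $T\in\mathbb N$. Cut the observations into blocks of cost at most $\delta$, by setting
\[
\sigma_n:=\inf\{t:A(t)\ge n\delta\}\wedge T,\qquad\cg_n:=\mathcal F(\sigma_n),\qquad 0\le n\le T .
\]
By \eqref{eq:C}, formula \eqref{eq:girs} applies at each $\sigma_n$. On a finite set of states we thus have the structure \eqref{eq:weak}, with any one $\pr_\theta$ as reference measure. Let $E$ be the monotone experiment with laws $N(m(\theta)\delta,\delta)$.

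We claim that $E$ dominates each block. Fix $\theta<\theta'$ and put $c=m(\theta')-m(\theta)$. If $c=0$, the block's likelihood ratio is $1$ and there is nothing to prove. Otherwise it is $e^{c\xi-c^2\langle\xi\rangle/2}$, where $\xi=c^{-1}\int_{\sigma_{n-1}}^{\sigma_n}h\cdot dW^\theta$ satisfies $\langle\xi\rangle\le\delta$ by \eqref{eq:C}. Applying \eqref{eq:gauss} under $\pr_\theta$ to $\psi(z)=(z-\kappa)^+$, for rational $\kappa$, gives \eqref{eq:dom}.

Put $\nu:=\min\{n:\tau\wedge\sigma_T\le\sigma_n\}$ and $d':=d\,\mathbf 1_{\{\tau\le\sigma_T\}}$. Then $(\nu,d')$ is a dominated sequential test with $\nu\le T$. If $\nu\ge1$, then $\sigma_{\nu-1}<\tau\wedge T$, so $(\nu-1)\delta=A(\sigma_{\nu-1})\le A(\tau)$. Sampling from $E$ at cost $\delta$ amounts to observing $m(\theta)t+B(t)$ on a grid of times. The first paragraph of the proof of Corollary \ref{cor:wald} therefore gives
\[
V_m(\pi)\le\ex[\fl(\theta,d')+\delta\nu]\le\ex[\fl(\theta,d')+A(\tau)]+\delta .
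\]
Let $T\to\infty$, so that $\sigma_T\to\infty$, and then let $\delta\downarrow0$. This proves $V\ge V_m$.

\smallskip\noindent\underline{The equivalences.}
Under the constant control $u^*$, the process $\sqrt{\zeta(u^*)}\,\mathbf e\cdot X(t/\zeta(u^*))$ has the form $m(\theta)t+B(t)$, and $t$ is the cost incurred. So (iii) implies $V=V_m$ and (i). Clearly (i) implies (ii).

For two equally likely states and a constant control, the Bayes risk depends only on the reciprocal $M\in(0,\infty]$ of \eqref{eq:ratio}. It is the risk of the classical Wiener test with cost $M$ per unit time. For $M<\infty$, that test has risk below $1/2$ and an optimal stopping time of positive mean \cite[Theorem 4.1]{CGG}. The risk is therefore strictly increasing in $M$, and (ii) implies (iii). \qed

\section{Discussion and Examples}\label{sec:disc}

\subsection{Applications}

\emph{Nonlinear sensors.} Let $\mu(\theta,u)=h_u(u\theta)$, where $u\ne0$ is a gain and each $h_u$ is $1$-Lipschitz. The response may saturate, like $\tanh$, or wrap around, like $\sin$. If $M=\inf_u\zeta(u)/u^2>0$, then \eqref{eq:C} holds with $m(\theta)=\theta/\sqrt M$. So the constant $M$ of \cite{CGG} bounds the performance of every adaptive use of such sensors in one-sided tests, under every prior. The bound is attained if the sensor is linear with unit slope at a gain achieving $M$. For the $0$--$1$ loss, what remains is the stopping problem analyzed by Ekstr\"om and Vaicenavicius \cite{EV}.

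\emph{Hidden Markov states.} Let $(\theta_0,\dots,\theta_T)$ be a finite Markov chain whose transition matrices have nonnegative $2\times2$ minors. Its law satisfies (A1)(a) on its support. Theorem \ref{th:main} applies to the payoffs
\[
\sum_nr_n(\theta_n,a_n)-\sum_n\chi(a_n-a_{n-1}),
\]
with $r_n$ supermodular and $\chi$ convex. One may add irreversibility constraints $a_{n-1}\le a_n$. This covers tracking with adjustment costs, and investment under learning.

\emph{Filtering.} For the same chain, take $\Phi=a_T(g(\theta_T)-\kappa)$ with $a_T\in\{0,1\}$ and $g$ nondecreasing, and let $\kappa$ vary. It follows that the filtered mean of $g(\theta_T)$ is largest in the convex order when $E_1,\dots,E_T$ are used, so its mean square error is smallest. For such chains, this extends the one-step comparison of \cite{Kri20} to every horizon.

\subsection{Generality of the prior against generality of the loss}

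Assume the equivalent conditions of Theorem \ref{th:wiener}. We ask whether $u^*$ stays optimal for other losses. The first answer parallels the comparison of linear normal experiments in \cite{HT}, and is proved in Appendix \ref{app:all}.

\begin{Prop}\label{prop:all}
The constant control $u^*$ is optimal for every prior and every loss with finitely many decisions if and only if $\mu(\theta,u)=b(u)+m(\theta)v(u)$ for some vectors $b(u),v(u)$.
\end{Prop}

In the multiplicative model of \cite{CGG,EK}, the prior and the loss can thus be general at the same time. When $\Theta$ has two points, every response satisfying \eqref{eq:C} has this form. Outside that model there is a real trade-off, and it appears already for a loss treated in \cite{CGG}. The proof is in Appendix \ref{app:soft}.

\begin{Prop}\label{prop:soft}
Let $\Theta=\{0,1,K\}$, $\mathcal U=\{u^*,u\}$ and $\zeta\equiv M\in(0,1/16)$, and let
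\[
\mu(\theta,u^*)=(\theta,0),\qquad\mu(\theta,u)=\big(\theta\wedge1,(\theta-1)^+\big),
\]
so that $u^*$ maximizes \eqref{eq:ratio} for every pair. Consider the loss $(d-\mathbf 1_{\{\theta>0\}})^2$ with $d\in[0,1]$. For all large $K$, there is a prior under which the constant control $u$ is strictly better than $u^*$.
\end{Prop}

\subsection{Three decisions}

Lehmann's one-period theorem allows any number of ordered decisions, but Corollary \ref{cor:wald} does not. Let $\theta,d\in\{1,2,3\}$, with loss $|d-\theta|$, prior proportional to $(1,10,5)$, and cost $1/10$ per observation. With rows indexed by states and columns by the signals $1,2,3$, put
\[
E=\begin{pmatrix}1/2&1/2&0\\0&1/2&1/2\\0&0&1\end{pmatrix},\qquad
F=\begin{pmatrix}1/2&1/4&1/4\\0&1/2&1/2\\0&0&1\end{pmatrix}.
\]
Both are monotone, and $E\succeq F$. Indeed, they agree on the states $\{2,3\}$, and $E$ separates $\{1,3\}$ perfectly. On $\{1,2\}$, one obtains $F$ by pooling the signals $2$ and $3$ of $E$ and splitting them evenly.

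We solve the problem for $E$ with unnormalized weights. Signal $1$ reveals the state. After signal $2$ the weights are $(1/2,5,0)$, and stopping costs $1/2$, which is less than the cost $0.55$ of one more observation. After signal $3$ the weights are $(0,5,5)$. Taking up to $j$ further observations then costs $1+j/2+4\cdot2^{-j}$, with minimum $3$ at $j=2$. The total is $1.6+0.5+3=5.1$, against $6$ for stopping at once. So it is optimal to sample until a signal other than $3$ appears, at most three times, and to announce the last signal.

Use the same rule with $F$. The risks in states $2$ and $3$ are unchanged, while the risk in state $1$ falls from $3/5$ to $23/64+21/160=157/320$. The dominated experiment thus has a strictly smaller Bayes risk. Its extra noise prolongs sampling in a state where stopping would be a mistake.

\section{Conclusion}

In dynamic problems with affiliated states and supermodular payoffs, a monotone experiment that is best on pairs of states is best at every date and after every history. For signal control, this reduces one-sided testing under any prior to an uncontrolled stopping problem, whenever one control with a monotone signal solves all the two-point problems of \cite{CGG}. With Propositions \ref{prop:all} and \ref{prop:soft}, it shows that generality of the prior restricts the loss precisely when the control changes the shape of the signal and not only its strength.

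Two questions remain. We do not know exactly which losses, beyond the one-sided ones, keep the value function of Wald's problem in $\cm$. We have also solved the adversarial version only in discrete time and for finitely many states, and a continuous-time counterpart would be of interest.

\appendix
\section{Approximation of Experiments}\label{app:approx}

Let $I$ be finite. Call an experiment \emph{simple} if it has finitely many signals and strictly positive densities. For a continuous, positively homogeneous $\psi$ on $[0,\infty)^I$, write $F[\psi]=\int\psi(f(\cdot,y))\,dy$.

\begin{Lem}\label{lem:approx}
Fix finitely many such functions $\psi$, and $\eta>0$. If $E$ is monotone, there is a simple monotone $E'$ with $|E'[\psi]-E[\psi]|<\eta$ for each of them. If also $E\succeq F$, one can choose such an $E'$ together with a simple $F'$ so that $E'\succeq F'$ and $|F'[\psi]-F[\psi]|<\eta$.
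\end{Lem}

\begin{proof}
Relative to the average of the laws of $E$, the likelihood vector is bounded. By martingale convergence, recording only the cell of a fine finite partition of $\R$ into intervals changes each $E[\psi]$ arbitrarily little. It also preserves monotonicity. Number the cells in order, and apply the Markov kernel proportional to $\varepsilon^{(y-y')^2}$. This kernel is positive, has nonnegative $2\times2$ minors, and tends to the identity as $\varepsilon\downarrow0$. By the Cauchy--Binet formula the result is monotone, which proves the first claim.

Similarly, approximate $F$ by a finite partition $F^0$ of its likelihood vector, so that $E\succeq F^0$. Obtain $F'$ from $F^0$ by replacing the signal with a uniform one with small probability $\varepsilon$. Fix $i<i'$. If $E$ has the same law at $i$ and $i'$, then so has $F'$, and every experiment dominates $F'$ on this pair. Otherwise the concave power function $\beta=\beta^E_{ii'}$ satisfies $\beta(s)>s$ on $(0,1)$. For a set $B$ containing a fraction $s\in(0,1)$ of the signals,
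\[
F'_{i'}(B)\le(1-\varepsilon)\beta\big(F^0_i(B)\big)+\varepsilon s<\beta\big(F'_i(B)\big).
\]
These are finitely many strict inequalities, at levels in $(0,1)$. The integral in \eqref{eq:NP} is $1$-Lipschitz in $\kappa$. So the first claim, applied also to the functions $(z_{i'}-\kappa z_i)^+$ for a fine grid of $\kappa$, yields $E'$ with $F'_{i'}(B)\le\beta^{E'}_{ii'}(F'_i(B))$ for all these pairs and sets. Subtracting $\kappa F'_i(B)$ and maximizing over $B$ gives $E'\succeq F'$.
\end{proof}

\section{Proof of Proposition \ref{prop:all}}\label{app:all}

We may assume that $m$ is not constant. If $\mu$ has the stated form, then $|v(u)|^2\le\zeta(u)$ by \eqref{eq:C}. Fix a reference state $\theta_0$. All likelihood ratios of a block in the proof of Theorem \ref{th:wiener} are then driven by the single increment $\xi=\int v(u)\cdot dW^{\theta_0}$, with constants $m(\theta)-m(\theta_0)$. By \eqref{eq:gauss}, $\ct_{F_n}U\le\ct_EU$ for \emph{every} $U\in\mathcal H$. The lattice and supermodularity assumptions were used only to obtain this inequality in \eqref{eq:verif}. Hence the proof that $V=V_m$ goes through for any finite set of decisions.

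Conversely, suppose that $\mu(\cdot,u)$ is not affine in $m$ for some $u$. Then there are states $\theta_1,\dots,\theta_r$ and weights $w_i$ with
\[
\sum_iw_i=\sum_iw_im(\theta_i)=0,\qquad\bar\mu:=\sum_iw_i\mu(\theta_i,u)\ne0 .
\]
Take the uniform prior on these states, and the loss $\fl(\theta_i,d)=1-\varepsilon w_id$ with $d\in\{0,1\}$ and $\varepsilon>0$ small. The risk is
\[
1-\frac\varepsilon r\sum_iw_i\pr_{\theta_i}(d=1)+\ex A(\tau).
\]
With the control $u$, a fixed time $t$ and $d=\mathbf 1_{\{\bar\mu\cdot X(t)>0\}}$, the sum is asymptotic to a positive multiple of $\sqrt t$ as $t\downarrow0$. So $V(\pi)<1$ for every $\varepsilon$.

Under $u^*$, we may normalize so that $\zeta(u^*)=1$ and $m(\theta_1)=0$. Then $Y=\mathbf e\cdot X$ is a $\pr_{\theta_1}$-Brownian motion, and the likelihood ratios are $L_i(t)=\exp(m(\theta_i)Y(t)-m(\theta_i)^2t/2)$. Let $\sigma=1\wedge\inf\{t:|Y(t)|\ge1\}$ and $\rho=\tau\wedge\sigma$. Below, $C$ denotes constants that do not depend on $(\tau,d)$ or $\varepsilon$. Taylor's formula gives $|\sum_iw_iL_i(\rho)|\le C(Y(\rho)^2+\rho)$. Also $L_i(\sigma)\le C$, and $Y(\rho)^2+\rho\ge1$ on $\{\tau>\sigma\}$. Splitting according to whether $\tau\le\sigma$, we obtain
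\[
\Big|\sum_iw_i\pr_{\theta_i}(d=1)\Big|\le C\,\ex_{\theta_1}\big[Y(\rho)^2+\rho\big]\le2C\,\ex_{\theta_1}\tau .
\]
For small $\varepsilon$, the risk under $u^*$ is therefore at least $1$. \qed

\section{Proof of Proposition \ref{prop:soft}}\label{app:soft}

Give mass $\varepsilon=\exp(-K^{3/2})$ to $K$, and equal masses to $0$ and $1$. The risk is $(1-\varepsilon)J+\varepsilon R_K$, where $R_K$ is the risk in state $K$ and $J$ is the risk under $\bar\pr=\frac12(\pr_0+\pr_1)$. Under either control, the two-point posterior $\Pi(t)$ has log-odds $Y(t)=X_1(t)-t/2$.

We use the following facts from \cite[Theorem 4.1 and Proposition 4.4]{CGG}. The two-point value $v$ is $C^1$ and piecewise $C^2$. It satisfies $v(p)\le p(1-p)$, with equality outside an interval $(A^*,1-A^*)$, where $0<A^*<1/2$ because $M<1/16$. It is optimal to stop on leaving this interval, and $\frac12p^2(1-p)^2v''(p)+M\ge0$. Choose $\Gamma>0$ so that this last expression is at least $M/2$ when the log-odds of $p$ are at least $\Gamma$.

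\smallskip\noindent\underline{The control $u$.}
Follow the optimal two-point rule, but stop with $d=1$ at $t_0=K^{-1/4}$ if the test is still running and $X_2(t_0)>(K-1)t_0/2$. Under $\bar\pr$, this happens with probability at most $\exp(-(K-1)^2t_0/8)=o(\varepsilon)$. Under $\pr_K$, its probability tends to one. Since $X_1$ has the same law under $\pr_K$ as under $\pr_1$, and is independent of $X_2$, we get $R_K\to0$. The risk is thus at most $(1-\varepsilon)v(1/2)+o(\varepsilon)$.

\smallskip\noindent\underline{The control $u^*$.}
It suffices to consider rules with $J\le v(1/2)+2\varepsilon$. It\^o's formula gives
\begin{equation}\label{eq:excess}
2\varepsilon\ge J-v(1/2)\ge\bar\ex\Big[(d-\Pi(\tau))^2+\frac M2\int_0^\tau\mathbf 1_{\{Y(t)\ge\Gamma\}}\,dt\Big].
\end{equation}
Put $t_1=(\Gamma+1)/K$, $t_2=(\Gamma+2)/K$ and $2\eta=1/(1+e^{\Gamma+3})$. The event $G=\{|Y(t)-Kt|\le1\text{ for all }t\le t_2\}$ satisfies $\pr_K(G)\to1$. On $G$, we have $Y\ge\Gamma$ on $[t_1,t_2]$ and $\Pi\le1-2\eta$ on $[0,t_2]$. Hence the random variable in \eqref{eq:excess} is at least $\min(\eta^2,M/(2K))$ on
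\[
B:=G\cap\big(\{\tau>t_2\}\cup\{\tau\le t_2,\ d\ge1-\eta\}\big)\in\mathcal F(t_2),
\]
so $\pr_1(B)=O(K\varepsilon)$. For large $K$, the density $d\pr_K/d\pr_1$ on $\mathcal F(t_2)$ is at most $e^{(\Gamma+4)K}$ on $G$. Thus $\pr_K(B)\to0$, uniformly over these rules. On $G\setminus B$ we have $d<1-\eta$, so $R_K\ge\eta^2/2$ for large $K$. The risk under $u^*$ is therefore at least $(1-\varepsilon)v(1/2)+\varepsilon\eta^2/2$. \qed

\end{document}
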